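# CUBE-ROOT RATES AND EFFICIENT SELECTION OF TRUNCATION PARAMETERS IN ADDITIVE STOCHASTIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how accurately the truncation parameters of an additive series estimator can be selected. Losses are measured in units of $\sigma^2/T$, and $r$ is a bound on the optimal risk for sample sizes $T$ of order $N$. Classical oracle inequalities give an excess loss of order $r^{1/2}$. We prove that generalized cross-validation (GCV) has excess loss of order $r^{1/3}$ at most sample sizes. Precisely, for $r^{1/3}\le x\le r^{1/2}$, the probability of an excess above a multiple of $x$, averaged over $N\le T<2N$, is $O(r/x^3)$. We assume a bounded regression function, $r=O(N^{1/4})$, a suitable search range, homoscedastic martingale errors with twelve moments, and geometrically mixing regressors that are weakly correlated at high frequencies. The risk curve may have any shape. With Gaussian errors and exogenous regressors, no rule improves on the order $r/x^3$. If the coefficients are also Gaussian with variances of order $j^{-\gamma}$, $\gamma>4$, we find the best possible limit law of the excess loss. The limit law for GCV has a mean that is larger by the factor $1+2^{2/3}/3$, and one step of parabolic interpolation attains the bound.

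*Key words and phrases:* Additive model, Chernoff distribution, generalized cross-validation, maximal function, mixing condition, ordered smoother, orthogonal series, truncation parameter.

## 1. Introduction

Consider the additive stochastic regression model

$$Y_t=g(X_t)+e_t,\qquad g(x)=\theta_0+\sum_{i=1}^p g_i(x_i),\qquad t=1,\dots,T, \tag{1.1}$$

where $p$ is fixed, the $e_t$ are martingale differences, and $X_t$ may contain lagged responses. Gao, Tong and Wolff (2001), hereafter GTW, fitted each $g_i$ by a truncated series and chose the $p$ truncation parameters together by GCV. They reported a relative rate close to $T^{-1/10}$ in their basic case. In their Remark 3.1 they asked whether a better selection rule exists.

For kernel bandwidths this question has a classical answer. The relative rate $T^{-1/10}$ of Härdle, Hall and Marron (1988) cannot be improved when the target is the minimizer of the loss, but the constant can; see Hall and Marron (1987) and Hall and Johnstone (1992). These results rest on a Taylor expansion in the bandwidth, which has no counterpart for a truncation parameter.

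For series estimators, first-order optimality goes back to Shibata (1981) and Li (1987). Hurvich and Tsai (1995) obtained relative rates, and Jirak and Köstenberger (2024) give sharp oracle inequalities for autoregressive order selection. The standard bound that needs no condition on the signal is due to Kneip (1994): over ordered smoothers, Mallows' criterion has excess risk $O(r^{1/2})$, where $r$ is the optimal risk in units of the noise variance. Chernousova, Golubev and Krymova (2013) and Bellec and Yang (2019) obtain smaller remainders by averaging estimators instead of selecting one.

The closest work on the local behaviour of a selection criterion is Maillard (2021). For trigonometric density estimators with nonincreasing squared coefficients and further regularity, he approximates validation criteria by a convex function plus a time-changed Brownian motion.

We answer the question of GTW in three parts, under the assumptions of Section 2.

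1. The order $r^{1/2}$ is exceptional. For each bounded regression function with $r=O(T^{1/4})$, however irregular its coefficients, GCV has excess loss $O(r^{1/3})$ at most sample sizes. At those sizes it misses the best truncation by $O(r^{2/3})$. An excess of order $x\in[r^{1/3},r^{1/2}]$ occurs with frequency $O(r/x^3)$ (Theorem 2.1). The same frequency bound holds for ordered smoothers in Gaussian noise (Theorem 3.1).
2. No rule has a better rate. With Gaussian errors and exogenous regressors, $r/x^3$ is the minimax order of this frequency over the whole range of $x$ (Theorem 2.2).
3. There is a rule with a better constant. If the coefficients are also Gaussian with power-law variances, we obtain an exact efficiency bound. GCV misses it and a simple correction attains it (Theorem 2.3).

Behind the first result is a counting argument. An excess of size $x$ requires two truncations about $x^2$ apart whose risks agree to within $x$. A relative change of order $1/x$ in the sample size breaks such a tie. The optimal truncation moves monotonically with the sample size and travels a distance at most $r$, so it can pass through only about $r/x^2$ such ties. We make this rigorous with the Hardy–Littlewood maximal inequality. The idea was suggested by isotonic regression, where a cube-root risk bound holds for every bounded monotone sequence (Zhang (2002)).

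Section 2 gives the procedures and the main results. Section 3 contains examples and the application to ordered smoothers. All proofs are in the Appendix.

## 2. Rates and Efficiency of Selection Rules

Let $\{f_{ij}:j\ge1\}$, $1\le i\le p$, be given functions. For $h=(h_1,\dots,h_p)$, put $|h|=\sum_i|h_i|$ and let $\hat g_h$ be the least squares fit on the constant and the $f_{ij}(X_{ti})$ with $j\le h_i$. Define

$$\hat D(h)=\frac1T\sum_{t=1}^T\{\hat g_h(X_t)-g(X_t)\}^2,\qquad GCV(h)=\frac{\hat\sigma^2(h)}{\{1-(1+|h|)/T\}^2},$$

where $\hat\sigma^2(h)=T^{-1}\sum_t\{Y_t-\hat g_h(X_t)\}^2$. Let $\hat h_D$ and $\hat h_G$ minimize $\hat D$ and $GCV$ over $H_T=\{l_T,\dots,q_T\}^p$. Throughout, $A\ge1$ is a constant.

**Assumption 2.1.** (i) $\{X_t\}$ is strictly stationary and $\alpha$-mixing with $\alpha(k)\le Ae^{-k/A}$.

(ii) For some filtration $\{\Omega_t\}$, the pair $(X_{t+1},e_t)$ is $\Omega_t$-measurable, and
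$$E[e_t|\Omega_{t-1}]=0,\qquad E[e_t^2|\Omega_{t-1}]=\sigma^2>0,\qquad E[e_t^{12}|\Omega_{t-1}]\le A\sigma^{12}.$$

Let $1,\phi_{i1},\phi_{i2},\dots$ be the Gram–Schmidt orthonormalization of $1,f_{i1},f_{i2},\dots$ under the law of $X_{ti}$. These functions are used only in the analysis.

**Assumption 2.2.** (i) $|f_{ij}|\le A$, and the second moment matrix of every finite subfamily of $\{1,f_{ij}(X_{ti})\}$ has eigenvalues in $[1/A,A]$.

(ii) There is $s>2/3$ such that $|\mathrm{corr}\{u(X_{ti}),v(X_{ti'})\}|\le Ak^{-s}$ whenever $i\ne i'$, $u\in\mathrm{span}\{\phi_{ij}:j\ge k\}$ and $v\in\mathrm{span}\{\phi_{i'j}:j\ge1\}$.

**Assumption 2.3.** The integer sequences $l_T\le q_T$ are nondecreasing, $l_T\to\infty$, and $q_T\le AT^{1/4}$.

The next two assumptions are used only for lower bounds and limit laws.

**Assumption 2.4.** The $e_t$ are independent $N(0,\sigma^2)$ and independent of $\{X_t\}$, whose law does not depend on $g$.

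**Assumption 2.5.** $g_i=\sum_j\theta_{ij}\phi_{ij}$, where the $\theta_{ij}\sim N(0,\sigma^2c_ij^{-\gamma})$ are independent of one another and of $\{X_t,e_t\}$, with $c_i>0$ and $\gamma>4$. With $n=T^{1/\gamma}$, we have $l_T=o(n)$ and $n=o(q_T)$.

**Remark 2.1.** Assumption 2.2(ii) replaces the exact orthogonality required by GTW. It holds for the cosine basis under any positive Lipschitz design density (Example 3.1). The lower limit $l_T$ may diverge arbitrarily slowly, and the upper limits used by GTW are all $O(T^{1/4})$.

For $g_i=\sum_j\theta_{ij}\phi_{ij}$ in $L^2$, define the normalized risk and its minimum by

$$R_T(h)=\sum_{i=1}^p\Big\{h_i+\frac T{\sigma^2}\sum_{j>h_i}\theta_{ij}^2\Big\},\qquad r_T=\min_{h\in H_T}R_T(h).$$

Let $\mathcal G(N,r)$ be the set of such $g$ with $|g|\le A\sigma$ and $r_T\le r$ for all $N/2\le T\le3N$.

**Definition 2.1.** A *selection rule* is a statistic $\hat h$ based on $\{(X_t,Y_t):t\le T\}$ with values in $H_T$. The *regret* of $h$ is

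$$\rho_T(h)=T\sigma^{-2}\{\hat D(h)-\hat D(\hat h_D)\}.$$

**Definition 2.2.** The *interpolated rule* $\tilde h$ is computed as follows.

(i) Find $\hat h_G$. Put $GCV^0=GCV(\hat h_G)$ and $b_i=[\hat h_{iG}^{3/4}]$.

(ii) Let $GCV_i^\pm$ be the criterion at the point obtained by adding $\pm b_i$ to the $i$th coordinate of $\hat h_G$.

(iii) Let $\tilde h_i$ be the integer nearest to
$$\hat h_{iG}-\frac{b_i}2\,\frac{GCV_i^+-GCV_i^-}{GCV_i^++GCV_i^--2GCV^0}.$$

(iv) Return $\hat h_G$ instead if one of these points is outside $H_T$, if a denominator vanishes, or if $GCV(\tilde h)>(1+T^{-1}|\hat h_G|^{1/3}\log|\hat h_G|)\,GCV^0$.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. There are constants $C$, depending only on $(A,p,s)$, and $N_0$, depending also on $\{l_T\}$, with the following property. Let $N\ge N_0$, $r\le Aq_N$, $g\in\mathcal G(N,r)$ and $r^{1/3}\le x\le r^{1/2}$. Let $E_T$ be the event that every $h\in H_T$ with $GCV(h)\le(1+x/T)\,GCV(\hat h_G)$ satisfies*

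$$\rho_T(h)\le Cx,\qquad|h-\hat h_D|\le Cx^2,\qquad|h|\le Cr.$$

*Then*

$$\frac1N\sum_{T=N}^{2N-1}P(E_T^c)\le\frac{Cr}{x^3}. \tag{2.1}$$

The theorem covers $\hat h_G$. By step (iv), it also covers $\tilde h$ once $x$ exceeds a constant multiple of $r^{1/3}\log r$.

**Corollary 2.1.** *Let Assumptions 2.1–2.3 hold, and let $g$ be bounded with $\sum_{j>k}\theta_{ij}^2=O(k^{-2\beta})$ for some $\beta\ge3/2$. Put $n=T^{1/(2\beta+1)}$, and suppose that $l_T=O(n)$ and $n=O(q_T)$. For any $K_T\to\infty$ there is a set of sample sizes of density one along which*

$$\rho_T(\hat h_G)=o_p(K_Tn^{1/3}),\qquad|\hat h_G-\hat h_D|=o_p(K_Tn^{2/3}).$$

**Theorem 2.2.** *Let Assumptions 2.1–2.4 hold. There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $2pl_{3N}\le r\le q_{[N/2]}$ and $r^{1/3}\le x\le r^{1/2}$. Then for any selection rules $\hat h=\hat h^{(T)}$,*

$$\sup_{g\in\mathcal G(N,r)}\frac1N\sum_{T=N}^{2N-1}P\big\{\rho_T(\hat h)>cx\ \text{ and }\ |\hat h-\hat h_D|>cx^2\big\}\ge\frac{cr}{x^3}. \tag{2.2}$$

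For the limit laws, let $\mathbb B_i,\mathbb B_i'$, $1\le i\le p$, be independent two-sided standard Brownian motions. Let $t^2+\mathbb B_i(t)$ attain its minimum $-\mathbb M_i$ at $\mathbb Z_i$, which has the distribution of Chernoff (1964). Let $\mathbb Z_i'$ minimize $t^2+\sqrt2\,\mathbb B_i'(t)$. Put

$$n_i=(c_iT)^{1/\gamma},\qquad w_i=(4n_i/\gamma)^{2/3},\qquad\lambda_i=2(4c_i^{1/\gamma}/\gamma)^{1/3},$$

$$\rho_*=\sum_i\lambda_i\mathbb M_i,\qquad\rho_G=\rho_*+\sum_i\lambda_i\{\mathbb Z_i'^2+\mathbb B_i(\mathbb Z_i')\}.$$

**Theorem 2.3.** *Let Assumptions 2.1–2.5 hold. Probabilities refer to the joint law of $g$ and the data.*

(i) *For every sequence of selection rules and every $u\ge0$,*
$$\limsup_TP\{\rho_T(\hat h)\le un^{1/3}\}\le P(\rho_*\le u),$$
$$\limsup_TP\{|\hat h_i-\hat h_{iD}|\le uw_i\}\le P(|\mathbb Z_i|\le u).$$

(ii) *The interpolated rule attains both bounds: $n^{-1/3}\rho_T(\tilde h)\to_d\rho_*$ and $(\tilde h_i-\hat h_{iD})/w_i\to_d-\mathbb Z_i$.*

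(iii) *For GCV, $n^{-1/3}\rho_T(\hat h_G)\to_d\rho_G$ and $(\hat h_{iG}-\hat h_{iD})/w_i\to_d\mathbb Z_i'-\mathbb Z_i$. Moreover,*

$$\frac{E\rho_G}{E\rho_*}=1+\frac{2^{2/3}}3\approx1.53,\qquad\frac{\mathrm{var}(\mathbb Z_i'-\mathbb Z_i)}{\mathrm{var}(\mathbb Z_i)}=1+2^{2/3}\approx2.59. \tag{2.3}$$

**Remark 2.2.** The basic case of GTW is $\beta=2$, or $\gamma=5$. Relative to the optimal error $T^{-4/5}$, the excess loss then has order $T^{-2/15}$, which is smaller than $T^{-1/10}$. The relative error of the truncation parameter has order $T^{-1/15}$, which is larger. Under Assumption 2.5 both orders are exact and optimal. See also Example 3.3.

**Remark 2.3.** The bounds in Theorem 2.3(i) apply even to rules that know $\sigma$, $\gamma$, the $c_i$ and the design law. The rule $\tilde h$ uses none of these, and the ratios in (2.3) do not depend on them. Comparing criteria under a Gaussian law for the regression function follows Stein (1990) and Kou (2003), who studied smoothing splines.

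## 3. Applications and Examples

**Example 3.1.** Let $X_t$ have a positive Lipschitz density on $[0,1]^p$, and take $f_{ij}(x)=\sqrt2\cos(\pi jx)$. These functions are orthonormal under Lebesgue measure, which gives Assumption 2.2(i). If $Ev(X_{ti'})^2=1$, the function $x\mapsto E[v(X_{ti'})|X_{ti}=x]$ has a Lipschitz constant bounded independently of $v$. It is therefore within $O(1/k)$ of a cosine polynomial of degree less than $k$. Such a polynomial is orthogonal to every $\phi_{ij}$ with $j\ge k$, so Assumption 2.2(ii) holds with $s=1$.

**Example 3.2.** Consider the autoregression $Y_t=\theta_0+\sum_ig_i(Y_{t-i})+e_t$ with independent normal errors and Lipschitz $g_i$ of period $2\pi$. The equation fitted to the lynx data by GTW has components of this kind. Let $X_t$ be the vector of lags modulo $2\pi$. It is a Markov chain on a torus whose $p$-step transition density is Lipschitz and bounded below. Its stationary version is thus geometrically mixing and has a positive Lipschitz density. The argument of Example 3.1 applies to the trigonometric basis, so Assumptions 2.1 and 2.2 hold.

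**Example 3.3.** The gain from interpolation also occurs for fixed functions. In Assumption 2.5, take nonrandom coefficients with $\theta_{ij}^2=\sigma^2c_ij^{-\gamma}$ and arbitrary signs. We show in Section A.2.3 that $n^{-1/3}\rho_T(\hat h_G)$ and $n^{-1/3}\rho_T(\tilde h)$ again have limit laws, with means in the ratio $1+7\cdot3^{-4/3}\approx2.62$. Also, $(\hat h_{iG}-\hat h_{iD})/w_i$ has a limit that is not identically zero.

Now take independent uniform regressors, the cosine basis, $\gamma=5$ and Rudin–Shapiro signs (Rudin (1959)). Summation by parts bounds the uniform error after $k$ terms by $O(k^{-2})$. Both approximation conditions (2.5) and (2.6) of GTW then hold with $m_i=1$, although $g_i'$ is not Lipschitz. Yet $\hat h_{iG}/\hat h_{iD}-1$ is not $o_p(T^{-1/15})$. Hence the rate in their (2.12) cannot be deduced from those approximation conditions.

The argument for Theorem 2.1 extends to ridge regression, smoothing splines and other ordered smoothers. In canonical coordinates one observes $y\sim N(\mu,\sigma^2T^{-1}I_m)$ and uses the estimates $\hat\mu^\nu=(\nu_jy_j)_{j\le m}$. Here $\nu$ ranges over a finite subset of $[0,1]^m$ that is totally ordered coordinatewise and does not depend on $T$. Let $\hat\nu$ minimize Mallows' criterion $\|y-\hat\mu^\nu\|^2+2\sigma^2T^{-1}\sum_j\nu_j$. Put $\ell_T(\nu)=T\sigma^{-2}\|\hat\mu^\nu-\mu\|^2$.

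**Theorem 3.1.** *There is an absolute constant $C$ such that, for every such family, every $\mu$, $N\ge2$ and $1\le x\le N$,*

$$\frac1N\sum_{T=N}^{2N-1}P\Big\{\ell_T(\hat\nu)-\min_\nu\ell_T(\nu)>x\Big\}\le C\,\frac{1+\min_\nu E\ell_N(\nu)}{x^3}.$$

## Appendix

### A.1. Technical lemmas

We take $\sigma=1$ and, without loss of generality, $2/3<s\le3/4$. The constants $C$ and $c$ may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

We use a standard maximal inequality (Billingsley (1999), Theorem 10.2). Suppose that $d$ is additive along a finite ordered set and $\|W(h)-W(h')\|_6\le Cd(h,h')^{1/2}$. Then

$$P\Big\{\max_{h:\,d(h,h_0)\le D}|W(h)-W(h_0)|>y\Big\}\le CD^3y^{-6}. \tag{A.1}$$

**Lemma A.1.** *On a finite totally ordered set, let $V\ge0$ be nondecreasing and $B\ge0$ nonincreasing. Let $N\ge2$, and let $I_T$, $N/2\le T\le3N$, be nonempty intervals with nondecreasing endpoints. Let $h_T$ be the smallest minimizer of $V+TB$ on $I_T$, and let $\Delta_T(h)$ be the excess of $V+TB$ over its minimum. Suppose that $V(h_T)\le r$ for all $T$, where $r\ge1$, and that processes $W_T$ on $I_T$ satisfy*

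$$\|W_T(h)-W_T(h')\|_6\le Cd_T(h,h')^{1/2},\qquad d_T(h,h')=|V(h)-V(h')|+T|B(h)-B(h')|.$$

*For $1\le x\le N$, let $\pi_T$ be the probability that one of*

$$|W_T(h)-W_T(h_T)|\le\tfrac1{10}\{\Delta_T(h)+x\},\qquad|V(h)-V(h_T)|\le Cx\{\Delta_T(h)+x\} \tag{A.2}$$

*fails for some $h\in I_T$. Then $N^{-1}\sum_{T=N}^{2N-1}\pi_T\le Cr/x^3$.*

**Proof.** First, $h_T$ is nondecreasing. Indeed, if $T<T'$ and $h_{T'}<h_T$, both points lie in $I_T\cap I_{T'}$. The point $h_{T'}$ is strictly worse at $T$. Since $B(h_{T'})\ge B(h_T)$, it is also strictly worse at $T'$, a contradiction.

For $N\le T<2N$ define

$$M_T=\max_{1\le k\le N/2}\frac Nk\{V(h_{T+k})-V(h_{T-k})\}.$$

The increments of $T\mapsto V(h_T)$ form a positive measure of mass at most $r$. The Hardy–Littlewood inequality gives

$$\#\{T:M_T>y\}\le CNr/y,\qquad y>0. \tag{A.3}$$

Fix $k\le N/2$, and let $h\in I_T$ exceed $h^+=h_{T+k}$. Both points lie in $I_T\cap I_{T+k}$. Optimality of $h^+$ gives $(T+k)\{B(h^+)-B(h)\}\le V(h)-V(h^+)$, so

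$$\Delta_T(h)\ge V(h)-V(h^+)-T\{B(h^+)-B(h)\}\ge\frac k{T+k}\{V(h)-V(h^+)\}.$$

If $h<h^-=h_{T-k}$, the same argument gives $\Delta_T(h)\ge k(T-k)^{-1}\{V(h^-)-V(h)\}$. Thus, for all $h\in I_T$,

$$|V(h)-V(h_T)|\le kM_T/N+3N\Delta_T(h)/k.$$

Suppose that $\Delta_T(h)\le u$. Take the admissible $k$ nearest to $N(u/M_T)^{1/2}$, and note that $T|B(h)-B(h_T)|\le|V(h)-V(h_T)|+u$. We obtain

$$d_T(h,h_T)\le C\{(M_Tu)^{1/2}+u+M_T/N\}. \tag{A.4}$$

With $u=\Delta_T(h)+x$, this proves the second part of (A.2) whenever $M_T\le x^3$.

For the first part, apply (A.1) and (A.4) to each set $\{h:u/2<\Delta_T(h)+x\le u\}$, where $u=x,2x,4x,\dots$. Summing and using $x\le N$ gives

$$\pi_T\le C\min\{1,(M_T/x^3)^{3/2}\}+Cx^{-3}.$$

By (A.3), the average of the minimum is at most $Crx^{-3}\int_0^1y^{-2/3}dy$. ∎

We return to model (1.1), with $q=q_T$ and $T$ large. Let $\Phi_t$ be the vector with entries $1$ and $\phi_{ij}(X_{ti})$, $j\le q$. Its index set is $\mathcal Q$, and the constant has index $0$. Put

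$$\Gamma=E\Phi_t\Phi_t^\top,\qquad\hat\Gamma=\frac1T\sum_t\Phi_t\Phi_t^\top,\qquad z=\frac1{\sqrt T}\sum_t\Phi_te_t,\qquad a=\sqrt T\,\theta.$$

By Assumption 2.2(i), $\Phi_t$ is the image of $(1,f_{ij}(X_{ti}))_{j\le q}$ under a matrix of bounded norm. Hence $\|\Phi_t\|^2\le Cq$. Also $A^{-2}I\le\Gamma\le pI$. For the lower bound, let $u_i$ be a centred linear combination of the $f_{ij}$ with coefficient vector $\xi_i$. Then $E(\sum_iu_i)^2\ge A^{-1}\sum_i\|\xi_i\|^2\ge A^{-2}\sum_iEu_i^2$.

**Lemma A.2.** *Under Assumptions 2.1–2.3, for every nonrandom vector $\xi$ and every $U\subset\mathcal Q$,*

$$E\|\hat\Gamma-\Gamma\|_F^2\le Cq^2/T,\qquad\|\xi^\top z\|_{12}\le C\|\xi\|,\qquad\big\|\,\|z_U\|^2-\#U\big\|_6\le C(\#U)^{1/2}.$$

**Proof.** Let $\mathcal I$ be a time interval of length at most $m$. A sum over $\mathcal I$ of bounded, centred, stationary, geometrically mixing variables has $L^6$ norm at most $Cm^{1/2}$ (Yokoyama (1980)). Applying this to the products of the $f_{ij}$ shows that $\|\sum_{\mathcal I}(\Phi_t\Phi_t^\top-\Gamma)\|_F$ has $L^6$ norm at most $Cqm^{1/2}$. This gives the first claim. It also shows that $\Lambda_{\mathcal I}=\|\sum_{\mathcal I}\Phi_t\Phi_t^\top\|$ satisfies $\|\Lambda_{\mathcal I}\|_6\le Cm$ when $m\ge q^2$.

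For predictable $\psi_t$, Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12) and Assumption 2.1(ii) give

$$\Big\|\sum\psi_te_t\Big\|_k^2\le C\Big\|\sum\psi_t^2\Big\|_{k/2},\qquad2\le k\le12. \tag{A.5}$$

Therefore

$$\Big\|\sum_{\mathcal I}\xi^\top\Phi_te_t\Big\|_{12}^2\le Cm\|\xi\|^2,\qquad m\ge q^2. \tag{A.6}$$

Taking $m=T$ gives the second claim.

For the third, put $k=\#U$, $u_t=\Phi_{t,U}$ and $S_t=\sum_{t'\le t}u_{t'}e_{t'}$. Then

$$T(\|z_U\|^2-k)=\sum_t(\|u_t\|^2-k)+\sum_t\|u_t\|^2(e_t^2-1)+2\sum_te_tu_t^\top S_{t-1}.$$

The first sum is the trace of $T(\hat\Gamma-\Gamma)_{UU}$, so its $L^6$ norm is at most $Cq(kT)^{1/2}$. The second is a martingale with $L^6$ norm at most $CqT^{1/2}$. Both bounds are $O(Tk^{1/2})$.

For the last sum, divide time into blocks of length $m=q^2$. On a block $\mathcal I$ that starts after time $t_0$,

$$\sum_{\mathcal I}(u_t^\top S_{t-1})^2\le2\Lambda_{\mathcal I}\|S_{t_0}\|^2+Cq\sum_{\mathcal I}\|S_{t-1}-S_{t_0}\|^2.$$

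By Hölder's inequality and (A.6) in each coordinate, the right side has $L^3$ norm at most $C(mTk+qm^2k)$. The total over all blocks is at most $CT^2k(1+q^3/T)\le CT^2k$. Now apply (A.5) with exponent 6. ∎

For $h\in H_T$, let $J=\{0\}\cup\{(i,j):j\le h_i\}$. Let $d$ be the infinite vector equal to $z$ on $J$ and to $-a$ elsewhere. Define

$$L(h)=\|d\|^2,\qquad G(h)=L(h)-2(\|z_J\|^2-\#J)+2\sum_{(i,j)\in\mathcal Q\setminus J}a_{ij}z_{ij}.$$

Raising $h_i$ from $j-1$ to $j$ changes $R_T$, $L$ and $G$ by

$$1-a_{ij}^2,\qquad z_{ij}^2-a_{ij}^2,\qquad2-(a_{ij}+z_{ij})^2, \tag{A.7}$$

respectively. From now on $\Delta_T(h)=R_T(h)-r_T$.

**Lemma A.3.** *Let Assumptions 2.1–2.3 hold, with $|g|\le A$, $r_T\le r\le Aq_T$ and $T$ large. There are random variables $\kappa_1,\kappa_2$, not depending on $h$, such that with probability at least $1-Cr^{-1/2}$, for all $h\in H_T$,*

$$|T\hat D(h)-L(h)-\kappa_1|+|T\,GCV(h)-G(h)-\kappa_2|\le C\{r^{1-s}+\underline h^{-s}\Delta_T(h)\}. \tag{A.8}$$

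*Here $\underline h=\min(r,h_1,\dots,h_p)\ge l_T$. On the same event, $GCV(h)=1+o(1)$ whenever $R_T(h)=O(r)$.*

**Proof.** *Step 1: the event.* Let $\bar g=\sum_i\sum_{j>q}\theta_{ij}\phi_{ij}$. Then $TE\bar g^2\le pr$. Since $\|\theta\|\le C$ and $\bar g=g-\theta_{\mathcal Q}^\top\Phi$, we also have $\bar g^2\le Cq$. Put

$$\kappa_1=\sum_t\{\bar g(X_t)^2-E\bar g^2\},\qquad v=T^{-1/2}\sum_t\{\Phi_t\bar g(X_t)-E\Phi_t\bar g(X_t)\}.$$

The lag-$k$ covariance of $f_{ij}\bar g$ is at most $C\min\{r/T,q\alpha(k)\}$, so $E\|v\|^2\le Cqr(\log T)/T$. Consequently

$$\eta=\|\hat\Gamma-\Gamma\|_F+r^{-1/2}\|v\|+\Big|T^{-1}\sum_te_t^2-1\Big|$$

satisfies $E\eta^2\le CT^{-1/2}\le Cr^{-2}$. Also $E|\kappa_1|\le Cr$. We work on the event

$$\eta\le r^{-3/4},\qquad|\kappa_1|\le r^{3/2},\qquad z_0^2+\sum_{j\le k}z_{ij}^2\le5(k+r^{1/4})\quad(i\le p,\ k\le q).$$

Its complement has probability at most $Cr^{-1/2}$. This follows from Markov's inequality, using Lemma A.2 at dyadic multiples of $r^{1/4}$ for the last condition. On the event, $\hat\Gamma\ge cI$ and $L(h)\le CK$, where $K=R_T(h)+r$.

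*Step 2: dependence between components.* Let $\Gamma_\infty$ be the Gram operator of the constant and all the $\phi_{ij}$, and put $\|\xi\|_*^2=\sum_{i,j}j^{-s}\xi_{ij}^2$. Group the indices into blocks $2^m\le j<2^{m+1}$. By Assumption 2.2(ii), the $(m,m')$ block of $\Gamma_\infty-I$ has norm at most

$$C2^{-s\max(m,m')}=C2^{-s(m+m')/2}\,2^{-s|m-m'|/2}.$$

Schur's test gives

$$|\xi^\top(\Gamma_\infty-I)\xi'|\le C\|\xi\|_*\|\xi'\|_*,\qquad\|(\Gamma_\infty-I)\xi\|\le C\|\xi\|_*. \tag{A.9}$$

*Step 3: least squares.* Put $\varepsilon=\|d\|_*^2+r^{-3/4}K$. Let $\delta$ be the function with coefficients $T^{-1/2}d$, so that $g+\delta$ belongs to the fitted model. By (A.9),

$$\sum_t\delta(X_t)^2=d^\top\Gamma_\infty d+d_{\mathcal Q}^\top(\hat\Gamma-\Gamma)d_{\mathcal Q}-2d_{\mathcal Q}^\top v+\kappa_1=L(h)+\kappa_1+O(\varepsilon).$$

Next define

$$u=T^{-1/2}\sum_t\Phi_{t,J}\{e_t-\delta(X_t)\}=-\{(\Gamma_\infty-I)d\}_J-\{(\hat\Gamma-\Gamma)d_{\mathcal Q}\}_J+v_J.$$

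By (A.9), each of $\|u\|^2$, $|z_J^\top u|$ and $\|(\hat\Gamma_{JJ}-I)z_J\|^2$ is $O(\varepsilon)$. Hence so are $u^\top\hat\Gamma_{JJ}^{-1}u$ and

$$z_J^\top\hat\Gamma_{JJ}^{-1}u=z_J^\top u-\{(\hat\Gamma_{JJ}-I)z_J\}^\top\hat\Gamma_{JJ}^{-1}u.$$

Since $\hat g_h=g+\delta+T^{-1/2}\Phi_J^\top\hat\Gamma_{JJ}^{-1}u$, we get

$$T\hat D(h)=\sum_t\delta(X_t)^2+(2z_J-u)^\top\hat\Gamma_{JJ}^{-1}u=L(h)+\kappa_1+O(\varepsilon),$$

$$T\hat\sigma^2(h)=\sum_t\{e_t-\delta(X_t)\}^2-u^\top\hat\Gamma_{JJ}^{-1}u=G(h)-2\#J+\kappa_2+O(\varepsilon),$$

where $\kappa_2=\kappa_1+\sum_te_t^2+2\sum_te_t\bar g(X_t)$.

In particular $\hat D(h)\le CKT^{-7/8}$. The triangle inequality gives $|\hat\sigma^2(h)-1|\le C\{\eta+\hat D(h)^{1/2}+\hat D(h)\}$. As $\#J\le\min(K,CT^{1/4})$,

$$|T\,GCV(h)-T\hat\sigma^2(h)-2\#J|\le C\{1+\#J\,|\hat\sigma^2(h)-1|\}\le Cr^{-3/4}K.$$

So the left side of (A.8) is $O(\varepsilon)$. The last assertion of the lemma also follows.

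*Step 4: the size of $\varepsilon$.* For $h_i<k\le q$, raising $h_i$ to $k$ cannot take $R_T$ below $r_T$. Thus $\sum_{h_i<j\le k}a_{ij}^2\le\Delta_T(h)+k$. For every $k$ this sum is also at most $\Delta_T(h)+r$. Since $r\le Aq$, it is always at most $\Delta_T(h)+C\min(k,r)$. Summation by parts, together with Step 1, gives

$$\sum_{j>h_i}j^{-s}a_{ij}^2\le h_i^{-s}\Delta_T(h)+Cr^{1-s},\qquad\sum_{j\le h_i}j^{-s}z_{ij}^2\le C(h_i^{1-s}+r^{1/4}).$$

Finally $h_i^{1-s}\le r^{1-s}+r^{-s}K$ and $K\le2r+\Delta_T(h)$, which proves (A.8). ∎

Suppose now that the $\theta_{ij}$ are independent centred normal variables, possibly degenerate, and independent of $\{X_t,e_t\}$. Put $\tau_{ij}^2=Ea_{ij}^2$. All three increments in (A.7) have mean $1-\tau_{ij}^2$. Under Assumption 2.4, Lemma A.2 applied given $\theta$ shows that their centred partial sums satisfy (A.1) with

$$d(k,k')=\sum_{k<j\le k'}(1+\tau_{ij}^4). \tag{A.10}$$

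Given centres $h_i^0$ and scales $w_i$, let $2w_i^{1/2}\mathbb L_i(t)$ and $2w_i^{1/2}\mathbb G_i(t)$ be the centred changes in $L$ and $G$ when $h_i$ moves from $h_i^0$ to $h_i^0+[w_it]$.

**Lemma A.4.** *Let Assumptions 2.1–2.4 hold and fix $t_0>0$. For $i$ in a fixed set of components, let the $w_i\to\infty$ have a common order $w$. Suppose that the windows $h_i^0-t_0w_i<j\le h_i^0+t_0w_i$ lie in $(l_T,q_T]$, and that $\tau_{ij}^2=1+O(w^{-1/2})$ uniformly on them. Then, jointly on $[-t_0,t_0]$,*

$$(\mathbb L_i,\mathbb G_i)_i\to_d(\mathbb B_i,\sqrt2\,\mathbb B_i')_i.$$

*If $\hat t$ is any statistic with values in a compact metric space, then in every joint subsequential limit $\hat t$ is independent of $(\mathbb B_i)_i$.*

**Proof.** Let $U$ be the union of the windows. Row $(i,j)$ of $\Gamma-I$ has squared norm at most $Cj^{-2s}$. Since $2s>1$ and $l_T\to\infty$, Lemma A.2 gives $\|\hat\Gamma_{UU}-I\|_F\to_p0$. Put

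$$z'=z_U+(\hat\Gamma_{UU}-I)a_U,\qquad y=a_U+z'=\hat\Gamma_{UU}a_U+z_U.$$

Write $X$ for the design. Then $E[\|z'-z_U\|^2|X]\le C\|\hat\Gamma_{UU}-I\|_F^2$. Replacing $z_U$ by $z'$ therefore changes $\mathbb L_i$ and $\mathbb G_i$ by $o_p(1)$ uniformly.

Given $(X,\theta)$, the vector $z'$ is normal with mean $(\hat\Gamma_{UU}-I)a_U$ and covariance $\hat\Gamma_{UU}$. Its Kullback–Leibler divergence from $N(0,I)$ tends to zero in probability. Moreover, $y$ is sufficient for $a_U$ given $(X,\theta_{U^c})$. So the conditional law of $\hat t$ given $(X,\theta,z')$ depends only on $\mathcal F=\sigma(X,\theta_{U^c},y)$. At a cost of $o(1)$ in total variation, we may keep this conditional law and take $z'$ to be standard normal and independent of $(X,\theta)$.

The increments are now independent. When $\tau=1$, the variables $z'^2-a^2$ and $2-y^2$ have variances 4 and 8 and are uncorrelated. Donsker's theorem for triangular arrays gives the first claim.

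For the second claim, regression of $a$ on $y$ gives, coordinatewise,

$$z'^2-a^2=\frac{1-\tau^2}{1+\tau^2}\,y^2+\frac{2\tau y}{(1+\tau^2)^{1/2}}\,\zeta,$$

where the $\zeta$ are independent standard normal variables, independent of $(\mathcal F,\hat t)$. The centred partial sums of the first term are $O_p(1)$. Given $(\mathcal F,\hat t)$, the second term yields independent Gaussian random walks. Their variances, divided by $4w_i$, converge to $|t|$ uniformly in probability. The conditional law of $(\mathbb L_i)_i$ thus converges in probability to that of $(\mathbb B_i)_i$. ∎

### A.2. Proofs of the theorems

#### A.2.1. Proofs of Theorem 2.1 and Corollary 2.1

For each $i$, apply Lemma A.1 with $I_T=\{l_T,\dots,q_T\}$, $V(k)=k$ and $B(k)=\sum_{j>k}\theta_{ij}^2$ to the two processes

$$\sum_{j\le k}(z_{ij}^2-1)\qquad\text{and}\qquad\sum_{j\le k}(1-z_{ij}^2-2a_{ij}z_{ij}).$$

Lemma A.2 supplies the increment condition. Let $h_T$ be the vector of componentwise minimizers.

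Intersect the resulting events with that of Lemma A.3. Since $r^{-1/2}\le r/x^3$, the average failure probability is at most $Cr/x^3$. We have $r^{1-s}\le x$, and $l_T^{-s}$ is small for $N\ge N_0$. So on the intersection, (A.2), (A.7) and (A.8) show that both

$$T\{\hat D(h)-\hat D(h_T)\}\qquad\text{and}\qquad T\{GCV(h)-GCV(h_T)\}$$

lie within $\Delta_T(h)/2+Cx$ of $\Delta_T(h)$, for every $h\in H_T$.

As $GCV(h_T)\le2$, every $h$ considered in the theorem has $\Delta_T(h)\le Cx$. The same is true of $\hat h_D$. Hence $\rho_T(h)\le Cx$ and $|h|\le R_T(h)\le Cr$. The second part of (A.2) gives $|h-\hat h_D|\le Cx^2$. This proves (2.1).

For the corollary, take $r=CN^{1/(2\beta+1)}$, enlarging $A$ if necessary, and $x=r^{1/3}\min(r^{1/6},\inf_{T\ge N}K_T^{1/4})$. The failure probabilities have averages over dyadic blocks that tend to zero. A bounded nonnegative sequence with this property tends to zero along a set of density one. ∎

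#### A.2.2. Proof of Theorem 2.2

*The prior.* Fix $\epsilon\le1/64$, to be chosen below. Put

$$l=l_{3N},\qquad w=[\epsilon x^2],\qquad K=\lceil\epsilon r/x^2\rceil.$$

Then $2Kw\le4\epsilon r$. Since $r\le x^3$ and $x\to\infty$, we also have $K\le2(\epsilon w)^{1/2}$ for large $N$. For $1\le k\le K$, define

$$T_k=N+(k-\tfrac12)N/K,\qquad U_k=\{j:\ l+2(k-1)w<j\le l+2kw\}.$$

Draw independently $\theta_{1j}\sim N(0,2/N)$ for $j\le l$ and $\theta_{1j}\sim N(0,1/T_k)$ for $j\in U_k$. All other coefficients are zero.

Then $r_T\le pl+2Kw\le r$ for $N/2\le T\le3N$. Also $\sup|g|\le Cr^{1/2}\|\theta\|=O_p(rN^{-1/2})$. So $g\in\mathcal G(N,r)$ with probability tending to one.

The sets $\mathcal T_k=\{T:|T-T_k|\le Nw^{-1/2}\}$ are disjoint subsets of $[N,2N)$, because $Nw^{-1/2}\le N/(4K)$. Together they contain at least $KNw^{-1/2}\ge\epsilon^{1/2}Nr/x^3$ integers. It therefore suffices to bound

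$$P\{g\in\mathcal G(N,r),\ \rho_T(\hat h)>w^{1/2},\ |\hat h-\hat h_D|>w/2\} \tag{A.11}$$

away from zero, uniformly over rules and over $T\in\bigcup_k\mathcal T_k$. We argue along an arbitrary sequence of such choices, and of $(r,x)$, with $N\to\infty$.

*Localization.* Let $T\in\mathcal T_k$, and let $h_1^0=l+(2k-1)w$. For $h\in H_T$, let $\bar h$ have first coordinate equal to the point of $[h_1^0-w,h_1^0+w]$ nearest to $h_1$, and all other coordinates equal to $l_T$.

On $U_k$ we have $|\tau_{1j}^2-1|\le w^{-1/2}$. Before $U_k$ we have $\tau_{1j}^2\ge1+1/(4K)$, and after it $\tau_{1j}^2\le1-1/(4K)$. Everywhere $\tau_{ij}^2\le4$. Hence

$$\mu(h):=E\{R_T(h)-R_T(\bar h)\}\ge\frac{|h-\bar h|}{8(\epsilon w)^{1/2}}.$$

In each coordinate, apply (A.1) and (A.10) at the distances $2^m\epsilon^{1/2}w$, $m\ge0$, from $\bar h$. With probability at least $1-C\epsilon^{3/2}$, both $L(h)-L(\bar h)$ and $R_T(h)-R_T(\bar h)$ lie within $w^{1/2}+\mu(h)/2$ of $\mu(h)$ for all $h$. Here $C$ does not depend on $\epsilon$.

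The oscillation of $R_T$ over the window is $O_p(w^{1/2})$. On the event just described, therefore, $\Delta_T(h)\le3\mu(h)/2+O_p(w^{1/2})$. Since $r^{1-s}=o(w^{1/2})$, the error in (A.8) is $o(1)\mu(h)+o_p(w^{1/2})$. The mean of $L$ varies by at most $2w^{1/2}$ over the window. Write $t(h)=(\bar h_1-h_1^0)/w$. With probability at least $1-C\epsilon^{3/2}-o(1)$, we conclude that

$$\frac{\rho_T(h)}{2w^{1/2}}\ge\mathbb L_1(t(h))-\min_{[-1,1]}\mathbb L_1-2\qquad\text{for all }h\in H_T. \tag{A.12}$$

*Conclusion.* Let $\hat t=t(\hat h)$ and consider the event

$$\min\{\mathbb L_1(t):|t|\le1,\ |t-\hat t|\le\tfrac12\}-\min_{[-1,1]}\mathbb L_1>3.$$

By Lemma A.4 and symmetry, its probability has lower limit at least

$$c_0=P\Big\{\min_{[-1/2,1]}\mathbb B_1-\mathbb B_1(-1)>3\Big\}>0.$$

If this event and (A.12) both hold, every $h$ with $|h-\hat h|\le w/2$ has regret above $2w^{1/2}$. This applies to $\hat h$, and it shows that $\hat h_D$ is not such a point. Choose $\epsilon$ with $C\epsilon^{3/2}\le c_0/2$. Then (A.11) has lower limit at least $c_0/2$. Summing over $T$ and bounding the prior average by the supremum proves (2.2). ∎

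#### A.2.3. Proof of Theorem 2.3

*Localization.* Here $\tau_{ij}^2=(n_i/j)^\gamma$. Put $h_i^0=[n_i]$ and $\mu(h)=E\{R_T(h)-R_T(h^0)\}=\sum_i\mu_i(h_i)$. Then $\mu_i\ge0$, and

$$\mu_i(k)=\frac{\gamma(k-n_i)^2}{2n_i}+O\Big(1+\frac{|k-n_i|^3}{n^2}\Big),\qquad|k-n_i|\le n_i/2. \tag{A.13}$$

We use (A.1) and (A.10) to bound the probability that a centred partial sum from $h_i^0$ to $k$ exceeds $\mu_i(k)/2$ in absolute value on a dyadic range of $k$.

- Suppose $k\ge n_i/2$ and $|k-n_i|\asymp u\ge n^{2/3}$. Then $d\le Cu$ and $\mu_i\ge c\min(u^2/n,u)$. The probability is at most $C(n^6u^{-9}+u^{-3})$.
- Suppose $l_T\le k<n_i/2$ and $k\asymp u$. Then $d\le C(n/u)^{2\gamma}u$ and $\mu_i\ge c(n/u)^\gamma u$. The probability is at most $Cu^{-3}$.

Summing shows that each of $R_T$, $L$ and $G$, minus its value at $h^0$, lies within $\mu(h)/2+O_p(n^{1/3})$ of $\mu(h)$, uniformly in $h$. In particular $\Delta_T(h)\le3\mu(h)/2+O_p(n^{1/3})$.

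The $m$th dyadic block of $g_i$ is bounded by $C2^{m/2}$ times the norm of its coefficients, so $g$ is almost surely bounded. Also $r_T\le Cn$ with probability tending to one. We may thus apply Lemma A.3 given $\theta$, with $r=Cn$ and $A$ large. It follows that

$$T\{\hat D(h)-\hat D(h^0)\},\quad T\{GCV(h)-GCV(h^0)\}\ \ge\ \mu(h)/4-O_p(n^{1/3}) \tag{A.14}$$

uniformly in $h$. Hence $\hat h_D$ and $\hat h_G$ are within $O_p(n^{2/3})$ of $h^0$.

Note that $\gamma w_i^2/(2n_i)=2w_i^{1/2}=\lambda_in^{1/3}$. Set $h_i=h_i^0+[w_it_i]$. By (A.8), (A.13) and Lemma A.4, the two processes in (A.14), divided by $n^{1/3}$, converge jointly on compact sets to

$$\sum_i\lambda_i\{t_i^2+\mathbb B_i(t_i)\}\qquad\text{and}\qquad\sum_i\lambda_i\{t_i^2+\sqrt2\,\mathbb B_i'(t_i)\}. \tag{A.15}$$

*Part (iii).* Both limits have unique minimizers almost surely, so the argmin theorem (Kim and Pollard (1990)) gives the stated convergence. Brownian scaling gives $\mathbb Z_i'=_d2^{1/3}\mathbb Z_i$ and

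$$E\min_t\{ut^2+\mathbb B_i(t)\}=-u^{-1/3}E\mathbb M_i,\qquad u>0.$$

Differentiating at $u=1$ recovers the known identity $E\mathbb M_i=3E\mathbb Z_i^2$ (see Janson (2013)). Since $E\mathbb B_i(\mathbb Z_i')=0$ by independence, (2.3) follows.

*Part (i).* Put $\hat t_i=(\hat h_i-h_i^0)/w_i$, regarded as a point of $[-\infty,\infty]$. By Lemma A.4, any subsequential limit of $\hat t$ is independent of $(\mathbb B_i)_i$. By (A.14), infinite values contribute nothing to either probability. The two upper limits are therefore at most

$$\sup_{t\in\mathbb R^p}P\Big[\sum_i\lambda_i\{\mathbb M_i+t_i^2+\mathbb B_i(t_i)\}\le u\Big]\qquad\text{and}\qquad\sup_{t\in\mathbb R}P(|t-\mathbb Z_i|\le u).$$

The second supremum is attained at zero because Chernoff's density is symmetric and log-concave (Balabdaoui and Wellner (2014)). For the first, stationarity of increments gives

$$P\{\mathbb M_i+t^2+\mathbb B_i(t)\le y\}=P\{\mathbb B_i(v)\le y+v^2+2tv\ \text{ for all }v\}.$$

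This is an even function of $t$. The event on the right is convex in $(\mathbb B_i,t)$. Marginals of log-concave functions are log-concave (Prékopa (1973)). Applying this on finite grids of $v$ and passing to the limit shows that the probability is log-concave in $t$, and so largest at $t=0$. Each of the independent summands is thus stochastically smallest at $t_i=0$, which proves (i).

*Part (ii).* By (A.1), (A.8) and (A.13), uniformly for $|h-h^0|\le Cn^{3/4}$,

$$T\{GCV(h)-GCV(h^0)\}=\sum_i\frac{\gamma(h_i-n_i)^2}{2n_i}+O_p(n^{3/8}).$$

Hence

$$T(GCV_i^+-GCV_i^-)=2\gamma b_i(\hat h_{iG}-n_i)/n_i+O_p(n^{3/8}),$$

$$T(GCV_i^++GCV_i^--2GCV^0)=\gamma b_i^2/n_i+O_p(n^{3/8}).$$

Since $b_i\asymp n^{3/4}$ and $\hat h_{iG}-n_i=O_p(n^{2/3})$, step (iii) of Definition 2.2 gives

$$\tilde h_i=n_i+O_p(n^{5/8})=h_i^0+o_p(w_i).$$

Moreover $T\{GCV(\tilde h)-GCV^0\}=O_p(n^{1/3})$ and $GCV^0\to_p1$. So step (iv) is invoked with probability tending to zero. Evaluating (A.15) at $t=0$ proves (ii). ∎

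*The fixed coefficients of Example 3.3.* The localization and the analysis of $\tilde h$ are unchanged, with $a_{ij}^2=\tau_{ij}^2$. In Lemma A.4, $z_U$ itself is asymptotically standard normal in total variation. The increments of $L$ and $G$ now have limiting variances 2 and 6 and covariance $-2$.

Thus $\mathbb G_i$ converges to a Brownian motion $\mathbb U$ with variance parameter $3/2$. The limit of $\mathbb L_i$ has variance parameter $1/2$ and equals $-\mathbb U/3$ plus an independent Brownian motion. Let $t_G$ minimize $t^2+\mathbb U(t)$. Scaling and $E\mathbb M_i=3E\mathbb Z_i^2$ give

$$Et_G^2=(3/2)^{2/3}E\mathbb Z_i^2,\qquad E\mathbb U(t_G)=-4Et_G^2.$$

In units of $\lambda_i$, component $i$ contributes $3(1/2)^{2/3}E\mathbb Z_i^2$ to the mean limiting regret of $\tilde h$. For GCV it contributes a further $(7/3)Et_G^2$. The ratio is $1+7\cdot3^{-4/3}$. Since the mean limiting regret of GCV is positive in each component, the two limiting minimizers are not almost surely equal.

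#### A.2.4. Proof of Theorem 3.1

Put $a=\sqrt T\mu$, $z=\sqrt T(y-\mu)$, $V(\nu)=\sum_j\nu_j^2$ and $B(\nu)=\sum_j(1-\nu_j)^2\mu_j^2$. Up to terms that do not depend on $\nu$, the loss $\ell_T$ and $T$ times Mallows' criterion equal $V+TB$ plus, respectively,

$$\sum_j\{\nu_j^2(z_j^2-1)-2\nu_j(1-\nu_j)a_jz_j\}$$

and

$$\sum_j\{(\nu_j^2-2\nu_j)(z_j^2-1)+2(1-\nu_j)^2a_jz_j\}.$$

By Rosenthal's inequality, an increment of either process has squared $L^6$ norm at most $C\sum_j(\nu_j-\nu_j')^2(1+a_j^2)$. Now $(\nu_j-\nu_j')^2$ is bounded by both $|\nu_j^2-\nu_j'^2|$ and $|(1-\nu_j)^2-(1-\nu_j')^2|$. As the family is ordered, the sum is at most $d_T(\nu,\nu')$.

Lemma A.1 therefore applies with $r=1+3\min_\nu E\ell_N(\nu)$. When (A.2) holds for both processes, $\Delta_T(\hat\nu)\le x/9$. The excess loss is then at most $(11/10)(x/9)+x/5<x$. ∎
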